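# The Exponential of Compact Lie Groups: Factorization of Continuous Families and the Dual Coxeter Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous family of rotations need not have a continuous skew-symmetric logarithm, but a null-homotopic family is a product of families that do. This paper counts the factors. Let $G$ be a compact connected nonabelian Lie group, and let $h^\vee$ be the least dual Coxeter number of its simple factors. Let $e(G,d)$ be the least $k$ such that every null-homotopic map to $G$ from a compact metric space of dimension at most $d$ is a uniform limit of products of $k$ exponentials of continuous maps. It is shown that, for $d\ge1$,
$$\Big\lfloor \frac{d-1}{2h^\vee-2}\Big\rfloor\le e(G,d)\le\Big\lceil \frac{d-1}{2h^\vee-2}\Big\rceil+1 .$$
For $\mathrm{SO}_n$ with $n\ge4$ the denominator is $2(n-3)$, and the upper bound is exact when $n$ is even and $d\ge3$. The upper bound uses only exponents inside the first tangent conjugate locus, so all other branches of the logarithm lower the worst-case count by at most two. The general lower bound rests on a perverse sheaf on the flag manifold, which is constructed in characteristic $2$ or $3$ when there are two root lengths.

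## 1 Introduction

The map $\exp:\mathbf{Skew}_n\to\mathrm{SO}_n$ turns problems about rotations into problems on a vector space. Deng, Absil, Gallivan and Huang [5] determined its tangent conjugate locus, constructed a nearby logarithm away from that locus, and used it to follow curves $Q(t)=\exp(A(t))$ beyond the principal branch. For $n\ge4$, the component of the nonconjugate set that contains zero is
$$\mathcal S_0=\{A\in\mathbf{Skew}_n:\ |\theta_i\pm\theta_j|<2\pi\text{ for all }i\ne j\},$$
where the $\theta_i$ are the angles of $A$. It is larger than the principal domain $\|A\|_2<\pi$.

For a family with three or more parameters, a continuous logarithm can fail to exist on any branch, even after a small perturbation. The substitute is a factorization
$$Q(x)=\exp(A_1(x))\cdots\exp(A_k(x)),\qquad x\in X,\tag{1.1}$$
with continuous $A_j$. How many factors are needed, and how much is gained by letting the $A_j$ cross the conjugate locus?

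Both questions make sense in any compact connected Lie group $G$. A product (1.1) is null-homotopic. Let $e(G,d)$ be the least $k\ge1$ such that every null-homotopic $Q:X\to G$, with $X$ compact metric of covering dimension at most $d$, is a uniform limit of products (1.1). A small error is itself an exponential, so exact factorization takes $e(G,d)$ or $e(G,d)+1$ factors.

### 1.1 Related Work

For unitary groups this is the exponential rank problem of Phillips [15]. He showed that four factors suffice in $\mathrm U_n$ when $n$ is large relative to $d$, and that about $d/n^2$ factors can be necessary. Factorizations of null-homotopic maps into unipotent factors are treated in [8] for special linear groups and in [7] for complex orthogonal groups.

The upper bound below uses the Morse theory of loops in a Lie group, due to Bott (see [14]). The lower bound uses Bott's generating varieties [3] and Mather's homotopy method [13]. In characteristic zero, the long intertwining functor is known to act by a shift on each Kazhdan–Lusztig cell [2]. Section 5 proves a version for the smallest nontrivial cell and refines it in positive characteristic. The use of a degenerate intersection form there follows the theory of parity sheaves [10].

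### 1.2 Contributions

Let $G$ be compact, connected and nonabelian. Put $r=h^\vee-1$, where $h^\vee$ is the least dual Coxeter number of its simple factors.

| $G$ | $\mathrm{SU}_n$ | $\mathrm{SO}_n$, $n\ge4$ | $\mathrm{Sp}_n$ | $G_2$ | $F_4$ | $E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|---|---|---|
| $r$ | $n-1$ | $n-3$ | $n$ | 3 | 8 | 11 | 17 | 29 |

The following results are proved for $d\ge1$.

1. $e(G,d)\le\lceil (d-1)/(2r)\rceil+1$, with all exponents inside the first conjugate locus (Theorem 3.3).
2. $e(G,d)\ge\lfloor (d-1)/(2r)\rfloor$, with no restriction on the exponents (Theorem 6.3).
3. $e(\mathrm{SO}_n,d)=\lceil (d-1)/(2n-6)\rceil+1$ for even $n\ge4$ and $d\ge3$ (Theorem 7.3).

The first two results determine $e(G,d)$ to within two, uniformly in $G$ and $d$.

### 1.3 Organization

Section 2 fixes notation, and Section 3 constructs the factorizations. Section 4 shows that an exponential of any size can be replaced by a motion within one affine chart of a flag manifold. Section 5 constructs the sheaf that Section 6 uses to bound the number of charts from below. Section 7 treats rotations in even dimension and is independent of Sections 5 and 6.

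## 2 Preliminaries and Notation

A null-homotopic map lifts to the universal cover of $G$, and homomorphisms preserve factorizations. It therefore suffices to prove the upper bound for simply connected simple groups, and the lower bound for simple groups with trivial center.

### 2.1 Roots and the Conjugate Locus

Fix an invariant inner product on the Lie algebra $\mathfrak g$ and a maximal torus. Roots are real linear forms, so the eigenvalues of $\operatorname{ad}A$ are $0$ and $\imath\alpha(A)$, after conjugating $A$ into the Lie algebra of the torus. Put
$$\nu(A)=\|\operatorname{ad}A\|_2=\max_\alpha|\alpha(A)|,\qquad \mathcal S_0=\{A:\nu(A)<2\pi\}.$$
For $\mathrm{SO}_n$ this is the set in the introduction. If $G$ is simple and simply connected, $\exp$ maps $\mathcal S_0$ diffeomorphically onto an open subset of $G$, by the description of conjugacy classes through an alcove [4, Ch. V]. An element is *regular* if the Lie algebra of its centralizer is a Cartan subalgebra.

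For simple $G$ with highest root $\tilde\alpha$, one has $2r=\sum_{\alpha>0}\langle\alpha,\tilde\alpha^\vee\rangle$. Every term with $\alpha\neq\tilde\alpha$ is $0$ or $1$, and every long root is conjugate to $\tilde\alpha$. This gives two facts.

- **(R1)** There are $r-1$ disjoint pairs of positive roots with sum $\tilde\alpha$.
- **(R2)** If $\alpha$ is a long simple root, exactly $2(r-1)$ other positive roots are not orthogonal to $\alpha$.

When there is only one root length, all roots count as long.

### 2.2 Path Spaces

Let $PG$ be the contractible group of paths in $G$ starting at $1$, with pointwise multiplication. Let $P_gG$ consist of the paths ending at $g$, and let $\Omega$ be the identity component of $P_1G$. Pointwise multiplication is homotopic to concatenation, and it is homotopy commutative on loops.

**Lemma 2.1** (Bott [3]). *Let $G$ be simple with trivial center. Over any field, the ring $H_*(\Omega)$ is commutative and concentrated in even degrees. There is an adjoint orbit $\mathcal O\ni A_*$ with $\exp(A_*)=1$ such that this ring is generated by the image of $H_*(\mathcal O)$ under $A\mapsto(t\mapsto e^{tA}e^{-tA_*})$.*

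## 3 Factorization Inside the Conjugate Locus

This section obtains the factors by straightening a null-homotopy. Let $G$ be simple and simply connected. For $N\ge2$, let $\mathcal P$ be the set of $(B_1,\dots,B_N)\in\mathfrak g^N$ with all $\nu(B_j)<\pi$. The nodes $g_j=e^{B_1}\cdots e^{B_j}$ identify $\mathcal P$ with an open subset of $G^N$. With $g_N$ fixed, the negative gradient flow of the energy $\frac12\sum|B_j|^2$ is
$$\dot g_j=g_j(B_{j+1}-B_j),\qquad 1\le j<N.\tag{3.1}$$
Its rest points are the geodesics $(A/N,\dots,A/N)$.

**Lemma 3.1.** *The quantity $\max_j\nu(B_j)$ does not increase along (3.1), and every forward orbit converges to a rest point. In particular, if all $\nu(B_j)<2\pi/N$, then $e^{B_1}\cdots e^{B_N}\in\exp(\mathcal S_0)$.*

*Proof.* Let $\mathcal L_B=\int_0^1\operatorname{Ad}(e^{-tB})\,dt$ be the left-trivialized derivative of $\exp$. With $B_0=B_1$ and $B_{N+1}=B_N$, differentiating $e^{B_j}=g_{j-1}^{-1}g_j$ gives
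$$\mathcal L_{B_j}(\dot B_j)=(B_{j+1}-B_j)+\operatorname{Ad}(e^{-B_j})(B_{j-1}-B_j).$$
Let $\zeta$ be a subgradient of $\nu$ at $B_j$. The function $h\mapsto\langle\zeta,\operatorname{Ad}(h)B_j\rangle$ is maximal at $h=1$, so $[\zeta,B_j]=0$. Hence
$$\langle\zeta,\dot B_j\rangle=\langle\zeta,B_{j+1}+B_{j-1}-2B_j\rangle\le\nu(B_{j+1})+\nu(B_{j-1})-2\nu(B_j).$$
This is nonpositive when $\nu(B_j)$ is maximal, which proves monotonicity. Forward orbits are thus precompact in $\mathcal P$. They converge by the Łojasiewicz inequality, since the energy is analytic. The last claim follows because the flow fixes $g_N$. ∎

**Lemma 3.2.** *The points of $\mathcal P$ whose limit satisfies $\nu(A)\ge2\pi k$ lie in a countable union of $C^1$ submanifolds of codimension at least $2r(k-1)+2$.*

*Proof.* Stratify $G$ by the dimension of the centralizer. By the slice theorem, the stratum $\Sigma$ through $e^A$ has codimension equal to the dimension of the semisimple part of the centralizer. This is at least $2\#\{\alpha>0:\alpha(A)\in2\pi\mathbb Z\}$.

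The manifold $\{g_N\in\Sigma\}$ is invariant under the flow. At the rest point given by $A$, the unstable dimension is the Morse index of the geodesic [14, §§15, 16, 21], namely
$$2\sum_{\alpha>0}\#\{l\ge1:2\pi l<|\alpha(A)|\}.$$
By the center-stable manifold theorem [16, Thm. III.7], the orbits in $\{g_N\in\Sigma\}$ that stay near this point lie in a $C^1$ submanifold of that codimension. Its codimension in $\mathcal P$ is therefore at least $2\sum_{\alpha>0}\lfloor|\alpha(A)|/2\pi\rfloor$.

Take $A$ dominant, so that $\tilde\alpha(A)\ge2\pi k$. The highest root contributes at least $k$ to the last sum, and each pair in (R1) contributes at least $k-1$. The codimension is thus at least $2k+2(r-1)(k-1)=2r(k-1)+2$. Countably many such submanifolds, together with their preimages at integer times, cover the set in question. ∎

**Theorem 3.3.** *Let $G$ be compact, connected and nonabelian, and let $X$ be compact metric with $\dim X\le2r(k-1)+1$. Every null-homotopic $Q:X\to G$ is a uniform limit of products (1.1) with $A_j:X\to\mathcal S_0$. Hence $e(G,d)\le\lceil(d-1)/(2r)\rceil+1$ for $d\ge1$.*

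*Proof.* Assume that $G$ is simple and simply connected. Subdividing a null-homotopy gives a map $X\to\mathcal P$ with $g_N=Q$, where $N\ge2k$ is a multiple of $k$. Using the nerve of a fine cover, approximate this map by one whose image lies in finitely many simplices of dimension at most $\dim X$. By Sard's theorem, almost every small translation in $\mathfrak g^N$ moves these simplices off the set in Lemma 3.2.

By Lemma 3.1 and compactness, at some time the flow gives $\max_j\nu(B_j)<2\pi k/N$ on all of $X$. Split the factors into $k$ consecutive groups of $N/k$. By Lemma 3.1 each group has its product in $\exp(\mathcal S_0)$, where the logarithm is continuous. ∎

## 4 Exponentials Beyond the Conjugate Locus

The path $e^{tA}$ can be arbitrarily long, so length gives no lower bound on the number of factors. This section introduces a substitute for length that equals at most one on every exponential, after a small complex perturbation.

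Let $G$ be semisimple, and let $M$ be a flag manifold of its complexification $G_{\mathbb C}$. For a parabolic subgroup $w$ of the opposite type, the *chart* $M_w\subset M$ consists of the points opposite to $w$. The unipotent radical of $w$ acts simply transitively on $M_w$.

**Definition 4.1.** A *$k$-chain* is a sequence $(x_0,w_1,x_1,\dots,w_k,x_k)$ with $x_{j-1},x_j\in M_{w_j}$. It determines a path, in which $x_{j-1}$ is joined to $x_j$ inside $M_{w_j}$ by a one-parameter subgroup of the unipotent radical. A continuous family of paths in $M$ has *width at most $k$* if it is homotopic, with fixed endpoints, to the paths of a continuous family of $k$-chains.

Width is subadditive under concatenation.

**Lemma 4.2.** *Let $c_\sigma$, $0\le\sigma\le1$, be a homotopy of families of paths over $Z$, with endpoint maps $f_\sigma:Z\to M\times M$. Suppose that $f_\sigma\circ\psi_\sigma=h_\sigma\cdot f_0$ for an isotopy $\psi_\sigma$ of $Z$ and a homotopy $h_\sigma:Z\to G_{\mathbb C}$, with $\psi_0=\mathrm{id}$ and $h_0=1$. If $c_0$ has width at most $k$, so does $c_1$.*

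*Proof.* Let $\kappa_0$ be chains representing $c_0$. The chains $\kappa_\sigma=(h_\sigma\kappa_0)\circ\psi_\sigma^{-1}$ have endpoints $f_\sigma$. Following $c_\sigma$ and returning along $\kappa_\sigma$ gives a homotopy of families of loops. These contract onto their base points at $\sigma=0$, hence also at $\sigma=1$. ∎

As in [13], such $\psi_\sigma$ and $h_\sigma$ are found by solving
$$\partial_\sigma f_\sigma+df_\sigma(V_\sigma)=\xi_\sigma\cdot f_\sigma\tag{4.1}$$
for a complete time-dependent vector field $V_\sigma$ and a map $\xi_\sigma:Z\to\mathfrak g_{\mathbb C}$. Then $\psi_\sigma$ is the flow of $V_\sigma$, and $h_\sigma$ solves $\partial_\sigma h_\sigma=(\xi_\sigma\circ\psi_\sigma)h_\sigma$.

**Proposition 4.3.** *If $\operatorname{Re}s>0$, the family of paths $t\mapsto e^{tsH}x$, with $(H,x)\in\imath\mathfrak g\times M$, has width at most one.*

*Proof.* First let $s=1$. Write $e^{tH/2}=ub$ with $u\in G$ and $b$ in the stabilizer of $x$. Then $e^{tH}x=b^*bx=b^*x$, where $*$ is the adjoint in a faithful unitary representation. So the whole path lies in the chart given by the adjoint of that stabilizer.

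Now move $s$ along a segment starting at $1$, and put $f(H,x)=(x,gx)$ with $g=e^{sH}$. The claim is that the linear map $(V,\xi)\mapsto df(V)-\xi\cdot f$ is onto at every point, even when the variation $H'$ of $H$ is required to be orthogonal to $H$.

Varying $x$ accounts for the first component. If $x$ varies by $\xi x$ and $[H',H]=0$, the first component vanishes and the second is $g$ applied to $(\xi-\operatorname{Ad}(g^{-1})\xi+sH')x$. It thus suffices to prove
$$\mathfrak g_{\mathbb C}=\mathfrak p_x+(1-\operatorname{Ad}g^{-1})\mathfrak g_{\mathbb C}+s\{H'\in\imath\mathfrak g:[H',H]=0,\ H'\perp H\},\tag{4.2}$$
where $\mathfrak p_x$ is the Lie algebra of the stabilizer.

Let $E$ be orthogonal to the right side for the real part of the Killing form. The first summand forces $E$ to be nilpotent. The second gives $e^{s\operatorname{ad}H}E=E$. Since $\operatorname{ad}H$ has real eigenvalues and $\operatorname{Re}s>0$, this means $[H,E]=0$. Write $sE=E_1+E_2$ with $E_1\in\imath\mathfrak g$ and $E_2\in\mathfrak g$. Both commute with $H$, and the third summand gives $E_1\in\mathbb RH$. So $sE$ is a sum of commuting semisimple elements. Being nilpotent, it is zero, which proves (4.2).

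Equation (4.1) therefore has smooth local solutions. Patch them by a partition of unity, using solutions with $H'\perp H$ wherever $|H|\ge1$. The resulting field is complete, and Lemma 4.2 applies. ∎

**Proposition 4.4.** *For each regular $g\in G$ there is $\delta>0$ with the following property. Let $Y$ be compact, and let $A_1,\dots,A_{k+1}:Y\to\mathfrak g$ be continuous, with $e^{A_1}\cdots e^{A_{k+1}}\equiv g$ and $|A_{k+1}|<\delta$. Then the family $t\mapsto e^{tA_1}\cdots e^{tA_{k+1}}x$ over $Y\times M$ has width at most $k$.*

*Proof.* For $\varepsilon>0$ put
$$\Gamma_\sigma(t)=\Big(\prod_{j=1}^k\exp\big(t(1-\imath\varepsilon(1-\sigma))A_j\big)\Big)\exp(t\sigma A_{k+1}).$$
The family $\Gamma_0(t)x$ has width at most $k$, by Proposition 4.3 with $s=\varepsilon+\imath$ and $H=-\imath A_j$. Choose $\delta$ in terms of $g$, and then $\varepsilon$ in terms of the $A_j$, so that every $\Gamma_\sigma(1)$ is regular semisimple.

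Such an element fixes no nonzero nilpotent element, so the first two summands of (4.2) already span. Take the solution of (4.1) of least norm with $V_\sigma$ tangent to $M$. It is smooth in $x$ and depends continuously on $y$. Since $M$ is compact, Lemma 4.2 applies. ∎

**Corollary 4.5.** *Let $Y\subset X$ be finite complexes, and let $\gamma:X\to PG$ map $Y$ into $P_gG$, with $g$ regular. Suppose that the null-homotopic map $Q=\gamma(1)$ is a uniform limit of products of $k$ exponentials. Then there is a continuous $\lambda:X\to P_1G$ such that the family $t\mapsto\gamma_y(t)\lambda_y(t)x$ over $Y\times M$ has width at most $k$.*

*Proof.* Write $Q=e^{A_1}\cdots e^{A_{k+1}}$ with $|A_{k+1}|<\delta$, and define $\lambda$ by $\gamma(t)\lambda(t)=e^{tA_1}\cdots e^{tA_{k+1}}$. ∎

## 5 A Sheaf of Slow Growth on the Flag Manifold

This section constructs a nonconstant perverse sheaf whose degree rises by at most $2r$ for each chart of a chain. Let $G$ be simple, with Weyl group $W$, longest element $w_0$, and full flag manifold $\mathcal B$ of complex dimension $N$. The coefficient field is
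$$\mathbb F=\mathbb Q\ \text{ in types }A,D,E,\qquad \mathbb F=\mathbb F_2\ \text{ in types }B,C,F_4,\qquad\mathbb F=\mathbb F_3\ \text{ in type }G_2 .$$

### 5.1 Intertwining Functors

Let $\mathcal D$ be the bounded derived category of sheaves on $\mathcal B$ that are constructible along the Schubert cells. All functors are derived. The *constituents* of a complex are the composition factors of its perverse cohomology sheaves. The simple perverse sheaves are the intersection complexes $L_w$ of the Schubert varieties.

For a simple root $\alpha_i$, let $\pi_i:\mathcal B\to\mathcal B_i$ be the associated $\mathbb P^1$-bundle. Call $L_w$ *$i$-constant* if it is a pullback along $\pi_i$, or equivalently if $ws_i<w$. Only the constant sheaf $L_{w_0}$ is $i$-constant for every $i$. Let $\mathcal D_i$ consist of the complexes whose constituents are all $i$-constant.

Let $O_w\subset\mathcal B\times\mathcal B$ be the set of pairs in relative position $w$. Its projections $q_1,q_2$ are bundles of affine spaces. Put
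$$T_w=q_{1*}q_2^*,\qquad T_i=T_{s_i},\qquad\Theta_i=\pi_i^*\pi_{i*}[1].$$

**Lemma 5.1.**

1. *$T_uT_v=T_{uv}$ when lengths add, and $H^*(\mathcal B;T_wF)=H^*(\mathcal B;F)$.*
2. *There is a triangle $\Theta_iF[-1]\to T_iF\to F[-1]$, and $\Theta_iF\in\mathcal D_i$.*
3. *Let $L$ be simple. If $L$ is $i$-constant, then $T_iL\cong L$, and $\Theta_iL$ is an extension of $L[-1]$ by $L[1]$. Otherwise $\Theta_iL$ and $T_iL[1]$ are perverse.*
4. *If $u\alpha_i=\alpha_j$, then $T_u\mathcal D_i\subset\mathcal D_j$.*

*Proof.* Part 1 follows from smooth base change and contractibility of the fibers. The triangle in part 2 comes from splitting $\mathcal B\times_{\mathcal B_i}\mathcal B$ into the diagonal and $O_{s_i}$.

For part 3, the complex $\pi_{i*}L$ has perverse degrees in $[-1,1]$. Its two extreme cohomology sheaves give the largest subobject and the largest quotient of $L$ that are pullbacks [1, 4.2.4–4.2.6]. They vanish if $L$ is not $i$-constant. The other case follows from the projection formula.

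For part 4, one has $us_i=s_ju>u$. So $O_u$ embeds in $\mathcal B\times\mathcal B_i$ as the preimage of a subvariety of $\mathcal B_j\times\mathcal B_i$. By base change, $T_u\pi_i^*$ factors through $\pi_j^*$. ∎

### 5.2 Removing the Short Roots

A simple perverse sheaf has *color $i$* if it is $j$-constant exactly for $j\ne i$. A set of simple sheaves is *stable* if it contains the constituents of $\Theta_iL$ for each member $L$ and each $i$.

**Proposition 5.2.** *There is a stable set $\mathcal E$ containing $L_{w_0}$ and at least one other sheaf, such that every nonconstant member has a color and that color is a long root.*

*Proof.* *Step 1: a stable set with colors.* Fix a long simple root $\alpha_a$. If the Dynkin diagram has a multiple edge, let $a$ be its long end and $b$ its short end. Let $C$ be the set of elements of $W$ having a unique reduced expression, with first letter $s_a$.

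By [12, Prop. 3.8], $C$ is a right cell. An element above it in the right preorder has left descent set contained in $\{s_a\}$, so it is the identity or belongs to $C$. Multiplication by $w_0$ reverses the preorder. Hence, by [11], the rational intersection complexes indexed by $\{w_0\}\cup w_0C$ form a stable set. The color of $w_0c$ is the last letter of $c$. This settles types $A$, $D$ and $E$.

In the other types, reduce integral forms of these complexes modulo the characteristic of $\mathbb F$. This gives perverse sheaves $\bar L_w$ with the same stalk Euler characteristics [9], and they are pullbacks along the same $\pi_i$. Let $\mathcal E'$ be the set of their constituents. Its nonconstant members have colors.

Stalk Euler characteristics identify the Grothendieck groups over the two fields, compatibly with $\Theta_i$. So $[\Theta_i\bar L_w]$ lies in the span of $\mathcal E'$. A constituent $L$ of $\bar L_w$ contributes $-2[L]$ to this class if it is $i$-constant, and contributes the nonnegative class $[\Theta_iL]$ otherwise. Nothing outside $\mathcal E'$ can cancel, so $\mathcal E'$ is stable.

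*Step 2: the braid relations.* Let $V=\bigoplus V_i$ be the real span of $\mathcal E'$ modulo $[L_{w_0}]$, graded by color. On $V_i$ write $[\Theta_i]=\sum_{j\ne i}\rho_{ji}$, where $\rho_{ji}:V_i\to V_j$ is a matrix of nonnegative integers. The operators $s_i=[T_i]=-1-[\Theta_i]$ define an action of $W$, in which $s_i$ fixes $V_j$ for $j\ne i$.

Consider the braid relation for $s_i,s_j$ on the quotient $V_i\oplus V_j$. For nonadjacent nodes it gives $\rho_{ji}=0$. For a simple edge it gives $\rho_{ij}\rho_{ji}=1$, so both matrices are permutation matrices.

For the multiple edge, $\rho_{ab}\rho_{ba}$ has no real eigenvalue $\mu\ge4$. Otherwise an eigenvector $v$ and $\rho_{ba}v$ would span a plane on which $s_as_b$ has determinant $1$ and trace $\mu-2$, and is not the identity. It would then have infinite order.

On the other hand, $\rho_{ba}$ is not injective. The elements of $C$ ending in $s_a$ or $s_b$ are the alternating words in these two letters of length at most $3$, or at most $5$ in type $G_2$. More of them end in $s_a$ than in $s_b$, and $\rho_{ba}$ maps the span of the former classes $[\bar L_{w_0c}]$ into the span of the latter.

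*Step 3: a sheaf killed by $\rho_{ba}$.* Let $L\in\mathcal E'$ have color $a$, and suppose that $\rho_{ba}[L]\neq0$. The claim is that $[L]$ occurs at least twice in $\rho_{ab}\rho_{ba}[L]$.

Write $L=\pi_b^*L'[1]$. The functors $R=\pi_{a*}\pi_b^*[1]$ and $R'=\pi_{b*}\pi_a^*[1]$ are adjoint on both sides. A unit and a counit give
$$L'\longrightarrow R'RL'\longrightarrow L'.\tag{5.1}$$
The composite is multiplication by the integral, over a fiber of $\pi_b$, of the Euler class of the relative tangent bundle of $\pi_a$. This number is $\pm\langle\alpha_a,\alpha_b^\vee\rangle$, which is zero in $\mathbb F$.

Call a complex on $\mathcal B_a$ or $\mathcal B_b$ *negligible* if its pullback lies in $\mathcal D_a\cap\mathcal D_b$. By Lemma 5.1(3), $R$ preserves negligible complexes, and the perverse cohomology of $R'RL'$ outside degree zero is negligible. If either map in (5.1) vanished on ${}^pH^0$, it would factor through a negligible complex. By adjunction, so would the identity of $RL'$, contrary to $\rho_{ba}[L]\ne0$.

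So $L'$ is both a subobject and a quotient of ${}^pH^0(R'RL')$, with composite zero. It therefore occurs at least twice. Since $\pi_b^*R'RL'[1]=\Theta_b\Theta_aL$, the claim follows.

If $\rho_{ba}$ killed no basis vector, the matrix $\rho_{ab}\rho_{ba}-2$ would thus be nonnegative. It has the eigenvalue $-2$, so by the Perron–Frobenius theorem it would have a real eigenvalue at least $2$. This contradicts Step 2. Hence some $L$ of color $a$ has $\rho_{ba}[L]=0$.

The long simple roots form a path with simple edges that ends at $a$. Transport $L$ along this path by the permutations $\rho_{ji}$. The resulting sheaves, together with $L_{w_0}$, form the required set $\mathcal E$. ∎

### 5.3 The Growth Estimate

**Proposition 5.3.** *For $L\in\mathcal E$ and $l\ge0$, the perverse cohomology of $T_{w_0}^lL$ vanishes in degrees above $rl$.*

*Proof.* All complexes in this proof have their constituents in $\mathcal E$. For a long simple root $\alpha_i$, let $a_i(F)$ be the largest $q$ with ${}^pH^q(F)\notin\mathcal D_i$, or $-\infty$ if there is none.

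For $j\ne i$, let $w_{ij}$ be the longest element of $\langle s_i,s_j\rangle$. The *move* $v=w_{ij}s_i$ sends $\alpha_i$ to a long simple root $\alpha_{i'}$. Its inversions are the positive roots of this rank-two system other than $\alpha_i$. Let $2c(v)$ be the number of them that are not orthogonal to $\alpha_i$.

| order of $s_is_j$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| $v$ | $s_j$ | $s_is_j$ | $s_js_is_j$ | $s_js_is_js_is_j$ |
| $c(v)$ | 0 | 1 | 1 | 2 |

For a sheaf of color $i$, its image under $T_v$ has perverse degrees at most $c(v)$. Indeed, the first $T_j$ fixes it, and each $T_i$ raises degrees by at most one. In the last two cases $\alpha_j$ is short, so $T_j$ fixes every member of $\mathcal E$. Constituents in $\mathcal D_i$ are sent into $\mathcal D_{i'}$ by Lemma 5.1(4). Therefore
$$a_{i'}(T_vF)\le a_i(F)+c(v).\tag{5.2}$$

Any $u\in W$ that sends $\alpha_i$ to a simple root is a product of moves with lengths adding [6]. To see this for $u\ne1$, choose $j$ with $u\alpha_j<0$. Then $u$ inverts every positive root of that rank-two system except $\alpha_i$, so $w_{ij}s_i$ splits off on the right, and induction applies.

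Write $w_0\alpha_i=-\alpha_{i^*}$ and $w_0=s_{i^*}u$. Then $u\alpha_i=\alpha_{i^*}$, and $u$ inverts every positive root except $\alpha_i$. By (R2), the numbers $c(v)$ of its moves sum to $r-1$. The last factor $T_{i^*}$ preserves $\mathcal D_{i^*}$ and raises degrees by at most one. Thus (5.2) gives
$$a_{i^*}(T_{w_0}F)\le a_i(F)+r .$$

It follows that ${}^pH^q(T^l_{w_0}L)$ is a constant sheaf for $q>rl$. If the top nonzero degree $q$ exceeded $rl$, then $H^{q+N}(\mathcal B;T_{w_0}^lL)$ would be nonzero. By Lemma 5.1(1) this group is $H^{q+N}(\mathcal B;L)$, which vanishes because $L$ is perverse and $q>0$. ∎

## 6 The Lower Bound for Every Compact Group

This section converts Proposition 5.3 into an obstruction. Let $G$ be simple with trivial center, and fix a nonconstant $L=L_w\in\mathcal E$. Let $P$ be the space of paths in $\mathcal B$ from a fixed point $x_0$, with endpoint map $\tau$, and put
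$$\mathcal H=H^*(P;\tau^*L).$$
The group $\Omega$ acts pointwise on $P$ and preserves $\tau$. Pullback and slant product make $\mathcal H$ a module over $H_*(\Omega;\mathbb F)$.

**Lemma 6.1.** *Let $Y$ be a finite complex, $f:Y\to\Omega$ a continuous map, and $\gamma\in PG$. If the family $t\mapsto f_y(t)\gamma(t)x$ over $Y\times\mathcal B$ has width at most $k$, then $f_*H_j(Y)$ annihilates $\mathcal H$ for all $j>2rk$.*

*Proof.* Put $g=\gamma(1)$. Let $\mathcal C$ be the variety of $k$-chains in $\mathcal B$, with endpoint maps $e_0,e_1$. A chain is a sequence of $2k+1$ flags in which neighbors are opposite. Hence $e_{0*}e_1^*L=T_{w_0}^{2k}L$.

The hypothesis provides a map $Y\times\mathcal B\to\mathcal C$ with endpoints $(x,gx)$. Pulling back along it and evaluating on a class in $H_j(Y)$ defines a morphism
$$T_{w_0}^{2k}L\longrightarrow g^*L[-j].\tag{6.1}$$
The source has perverse degrees at most $2rk$, and the target has perverse degree $j>2rk$. So (6.1) is zero.

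Let $P'=P\times_{\mathcal B}\mathcal C$ be the space of paths followed by a chain. The map $(y,c)\mapsto f_y\gamma c$ is homotopic, with fixed endpoints, to the composite $Y\times P\to P'\to P$. Since $\tau$ is a fiber bundle with locally contractible fibers, base change gives
$$H^*(P';e_1^*L)=H^*(P;\tau^*T^{2k}_{w_0}L).$$
So pullback along $(y,c)\mapsto f_y\gamma c$, followed by slant product, factors through the map induced by (6.1), and it vanishes. Finally, $c\mapsto\gamma c$ is a homeomorphism of $P$ covering $g$, so the factor $\gamma$ can be dropped. ∎

**Proposition 6.2.** *Some class $\eta\in H_j(\Omega;\mathbb F)$ with $0<j\le2r$ does not act nilpotently on $\mathcal H$.*

*Proof.* First, $\mathcal H$ is nonzero in infinitely many degrees. The space of all paths in $\mathcal B$ contracts onto the constant paths without moving final points. Its fibration by initial points therefore gives a spectral sequence
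$$H^p(\mathcal B;\mathcal H^q)\Longrightarrow H^{p+q}(\mathcal B;L).$$
The right side is the intersection cohomology of a proper Schubert variety. It is nonzero and lies in degrees $[-\ell(w),\ell(w)]$, where $\ell(w)<N$. Hence $\mathcal H\neq0$. If $\mathcal H$ were bounded, the lowest and highest corners of the spectral sequence would survive, in total degrees at least $2N$ apart. This is impossible.

Second, the graded dual of $\mathcal H$ is finitely generated over $H_*(\Omega)$. The map $PG\to P$, $\gamma\mapsto\gamma x_0$, is $\Omega$-equivariant. It is a fiber homotopy equivalence over $\mathcal B$, since both total spaces are contractible. Moreover, $PG$ is a principal $\Omega$-bundle over the compact universal cover of $G$. A triangulation of that cover adapted to $L$ gives a spectral sequence of modules converging to $\mathcal H$, whose first page is a finite sum of shifts of $H^*(\Omega)$. The assertion follows because $H_*(\Omega)$ is Noetherian by Lemma 2.1.

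These two facts show that some generator $\eta$ from Lemma 2.1, of degree $j>0$, does not act nilpotently. Choose $A_0$ commuting with $A_*$ such that $e^{A_0}$ is regular. After multiplication by the path $e^{tA_0}$, the class $\eta^m$ is carried by the family
$$t\mapsto e^{tA_1}\cdots e^{tA_m}e^{t(A_0-mA_*)},\qquad(A_1,\dots,A_m)\in\mathcal O^m .$$
Proposition 4.4 and Lemma 6.1 give $mj\le2r(m+1)$ for every $m$. Hence $j\le2r$. ∎

**Theorem 6.3.** *Let $G$ be compact, connected and nonabelian, and let $k\ge1$. There are a contractible finite complex $X$ of dimension at most $2r(k+1)+1$ and a continuous $Q:X\to G$ that is not a uniform limit of products of $k$ exponentials. Hence $e(G,d)\ge\lfloor(d-1)/(2r)\rfloor$.*

*Proof.* Assume that $G$ is simple with trivial center. Take $\eta$ and $j$ from Proposition 6.2, and choose $m$ with $2rk<mj\le2r(k+1)$. The class $\eta^m$ is carried by a map $f:Y\to\Omega$ from a finite complex of dimension $mj$. Let $X$ be the cone on $Y$, and let $\gamma_g$ be a path from $1$ to a regular element. Extend $y\mapsto f_y\gamma_g$ to $\gamma:X\to PG$, and put $Q=\gamma(1)$.

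Suppose that $Q$ is a limit of products of $k$ exponentials. The map $\lambda$ in Corollary 4.5 is homotopic to a constant $\lambda_0$, because $X$ is contractible. Lemma 6.1, applied with the path $\gamma_g\lambda_0$, shows that $\eta^m$ annihilates $\mathcal H$. This contradicts the choice of $\eta$. ∎

In types $A$, $D$ and $E$, the space $X$ can be taken to be a cube. There $H_*(\Omega;\mathbb Q)$ is generated by spherical classes of degree at most $2r$. So $Y$ can be a product of spheres, which embeds in a cube with codimension one.

## 7 The Exact Count for Rotations in Even Dimension

This section closes the remaining gap for $G=\mathrm{SO}_n$ with $n\ge4$ even, so that $r=n-3$. Coefficients are rational.

Let $M$ be the quadric of lines in $\mathbb C^n$ that are isotropic for $(z,z')=z^{\mathrm T}z'$. Its charts are $M_w=\{[z]:(z,w)\neq0\}$, with $w$ isotropic. A maximal isotropic subspace $\Lambda$ is identified with its projectivization, a complex submanifold of $M$ of real codimension $r+1$. The isotropic complements of $\Lambda$ are the graphs of the skew maps $\bar\Lambda\to\Lambda$, so they form a vector space.

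### 7.1 Alternating Crossings

Consider continuous families over a space $Z$ of paths $c$ in $M$, subspaces $\Lambda$, and time-dependent complements $\Lambda'(t)$. Assume that $c(0)\notin\Lambda'(0)$ and $c(1)\notin\Lambda$. On $Z\times\Delta$, where $\Delta=\{0\le t_1\le\dots\le t_{2k}\le1\}$, impose
$$c(t_i)\in\Lambda'(t_i)\ \text{ for odd }i,\qquad c(t_i)\in\Lambda\ \text{ for even }i.\tag{7.1}$$
There is no solution on $Z\times\partial\Delta$. The product of the $2k$ Thom classes can therefore be integrated over $\Delta$. This gives a natural, homotopy invariant class $\omega_k\in H^{2rk}(Z)$, which vanishes if (7.1) has no solution.

**Lemma 7.1.** *If $Z$ is compact metric, $c(0)\in\Lambda$ throughout, and the family has width at most $k$, then $\omega_k=0$.*

*Proof.* Since $c(0)\in\Lambda$, the class does not depend on the choice of $\Lambda'(t)$. Replace the paths by chains. Let $Z_j\subset Z$ be the closed set where the $j$th piece meets $\Lambda$.

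On $Z_j$ one has $w_j=a+b\in\Lambda\oplus\bar\Lambda$ with $b\ne0$ and $(a,b)=0$. The skew map of least norm that sends $b$ to $a$ defines a continuous complement $\Lambda_j'$ containing $w_j$. This complement is disjoint from $M_{w_j}$. Extend it continuously to $Z$.

Use $\Lambda_j'$ during the $j$th piece. Between consecutive pieces, let the path pause while the complement moves from $\Lambda_j'$ to $\Lambda_{j+1}'$. In each of these $2k-1$ stages the path meets at most one of $\Lambda$ and $\Lambda'$. A solution of (7.1) would need $2k$ stages. ∎

### 7.2 A Family with Nonzero Crossing Class

Fix $g\in G$ with distinct eigenvalues, and a path $\gamma_g\in P_gG$. Choose a real unit vector $v$ that is orthogonal to no eigenvector of $g$. Let $K\cong\mathrm{SO}_{n-1}$ be its stabilizer, and let $S$ be the set of unit isotropic vectors orthogonal to $v$.

The space $S$ is the Stiefel manifold of $2$-frames in $\mathbb R^{n-1}$, a rational homology sphere of dimension $2r+1$. The quotient $M'=S/S^1$ is a quadric of odd complex dimension $r$. Its rational cohomology is generated by the hyperplane class $\chi$.

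Choose an irreducible subvariety $B_0\subset M'$ of complex dimension $r-1$ on which $(z,gz)=0$. For $[z]\in B_0$, let $z'$ be the component of $gz$ that is Hermitian-orthogonal to $z$. It is nonzero by the choice of $v$, and $z,\bar z'$ span an isotropic plane. Put
$$B=\{([z],\Lambda):[z]\in B_0,\ z,\bar z'\in\Lambda\}.$$
On $B$ one has $gz\notin\Lambda$, because $(gz,\bar z')=|z'|^2$. The paths $t\mapsto\gamma(t)[z]$ thus define $\omega_k\in H^{2rk}(P_gG\times B)$. The fibers of the bundle $B\to B_0$ have nonzero Euler characteristic, so $\chi^{r-1}\neq0$ on $B$ by transfer.

Let $\varphi_0:S^2\to P_1K$ be adjoint to the covering $S^3\to\mathrm{SO}_3\subset K$. Let $\varphi:S^{2r}\to P_1K$ be adjoint to a map $S^{2r+1}\to K$ whose projection to $S$ has degree $\mu\ne0$. Such a map exists because $S$ is a rational sphere and $\pi_{2r}(\mathrm{SO}_{n-3})$ is finite. Put
$$Y=S^2\times(S^{2r})^{k-1},\qquad f_y=\varphi_0(y_0)\varphi(y_1)\cdots\varphi(y_{k-1}).$$

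**Lemma 7.2.** *For every $\lambda_0\in P_1G$, the pullback of $\omega_k$ by $y\mapsto f_y\gamma_g\lambda_0$ has nonzero slant product with $[Y]$.*

*Proof.* Up to homotopy, $\lambda_0$ lies in $K$, and the path consists of the loop $f_y\lambda_0$ followed by $\gamma_g$. Let $E\to B$ be the bundle of loops in $S$ that start above $[z]$, modulo the scalar action of $S^1$. For $n=4$, use only the component determined by $\lambda_0$. Appending $\gamma_g$ defines $\omega_k$ on $E$.

Let $p\in H^{2r}(E)$ be dual to the loops that pass through the negative of their starting point. The fiber of $E$ has cohomology $\mathbb Q[p]$. By the Leray–Hirsch theorem,
$$\omega_k=\sum_{j\le k}b_jp^j,\qquad b_j\in H^{2r(k-j)}(B).\tag{7.2}$$

*The coefficient $b_k$ is nowhere zero.* Fix a point of $B$ and take $\Lambda'=\bar\Lambda$. The map $S\to M$ is transverse to $\Lambda$ and $\Lambda'$, whose preimages are $r$-spheres $\Sigma$ and $\Sigma'$. Split $v^\perp$ into $\Lambda\cap v^\perp$, $\Lambda'\cap v^\perp$ and the line orthogonal to both. Scaling these summands by $(t^2,1,t)$ and normalizing gives a deformation retraction of $S\setminus\Sigma$ onto $\Sigma'$. By Alexander duality, the rational linking number $\ell$ of $\Sigma$ and $\Sigma'$ is nonzero.

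Evaluate $\omega_k$ on the concatenations of $k$ loops from $\varphi$, parametrized by $(S^{2r})^k$. Since $M$ is simply connected, the base point can be moved off $\Sigma\cup\Sigma'$ and the fixed final part of the path can be contracted. Each factor is then a map $[0,1]^{2r}\times[0,1]\to S$ of degree $\mu$, constant on the boundary.

In general position, the preimages of $\Sigma'$ and $\Sigma$ are $r$-manifolds with linking number $\pm\mu\ell$, and no line in the time direction meets their union three times. A solution of (7.1) therefore consists of one crossing in each factor, at which $\Sigma'$ precedes $\Sigma$. The signed number of such crossings in one factor is the linking number. So $\omega_k$ evaluates to $\pm(\mu\ell)^k\neq0$, and $b_k\ne0$.

*The pullback of $p$.* Let $\sigma_0,\dots,\sigma_{k-1}$ be the top classes of the factors of $Y$. For degree reasons, the pullback of $p$ to $Y\times B_0$ is
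$$\sigma_0\beta\pm\mu(\sigma_1+\dots+\sigma_{k-1}),$$
where $\beta$ is restricted from $H^{2r-2}(M')$. The class $\beta$ is dual to the solutions $(h,[z])\in S^3\times M'$ of $hz=-z$. These require that $z\in\mathbb C^3$ and that $h$ act as the half-turn in the real plane of $z$.

The solutions are transverse, because $\mathrm{SO}_3$ acts simply transitively on the $2$-frames of $\mathbb R^3$ and fixes the complement of $\mathbb R^3$. They form two copies of a conic, exchanged by the orientation-preserving map $h\mapsto-h$. Hence $\beta$ is a nonzero multiple of $\chi^{r-1}$.

Only the term $j=k$ of (7.2) contains $\sigma_0\cdots\sigma_{k-1}$. The slant product with $[Y]$ is therefore $\pm k!\,\mu^{k-1}b_k\beta\neq0$. ∎

**Theorem 7.3.** *For even $n\ge4$ and $d\ge3$,*
$$e(\mathrm{SO}_n,d)=\Big\lceil\frac{d-1}{2(n-3)}\Big\rceil+1 .$$

*Proof.* By Theorem 3.3, it suffices to show that $k=\lceil(d-1)/(2r)\rceil$ factors are not enough. Put $D=\dim Y=2r(k-1)+2$, so that $D\le d$. If $k=1$, let $X$ be the $3$-ball bounded by $Y$. If $k\ge2$, let $X$ be $Y$ with a cone attached along its $(D-2)$-skeleton. In that case $\dim X=D$ and $X\simeq S^D$.

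Extend $y\mapsto f_y\gamma_g$ to $\gamma:X\to PG$, and suppose that $Q=\gamma(1)$ is a limit of products of $k$ exponentials. Take $\lambda$ from Corollary 4.5. By Lemma 7.1, the pullback of $\omega_k$ by $y\mapsto\gamma_y\lambda_y$ vanishes.

The map $\lambda$ is zero on reduced rational homology. This is clear for $k=1$. For $k\ge2$ it holds because $\pi_{D+1}(\mathrm{SO}_n)$ is finite, as $D+1>2n-5$. Hence $\gamma\lambda$ and $\gamma\lambda_0$ send $[Y]$ to the same class in $H_D(P_gG)$, where $\lambda_0$ is any value of $\lambda$. This contradicts Lemma 7.2. ∎

## 8 Conclusion

For every compact connected nonabelian Lie group, the number of exponentials needed for null-homotopic families of dimension $d$ is $d/(2h^\vee-2)$ up to an absolute additive constant. For $\mathrm{SO}_n$ with even $n\ge4$ and $d\ge3$, the number $e(\mathrm{SO}_n,d)$ is determined exactly. It is attained within the component $\mathcal S_0$ of [5], so the components beyond the conjugate locus do not lower it at all.

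Two questions are left open. One is whether the upper bound of Theorem 3.3 is exact for every $G$ when $d\ge3$, in particular for $\mathrm{SO}_n$ with $n$ odd. The other is when exact factorization requires the one additional small factor.

## References

1. A. Beilinson, J. Bernstein, P. Deligne, Faisceaux pervers, *Astérisque* 100 (1982).
2. R. Bezrukavnikov, M. Finkelberg, V. Ostrik, Character D-modules via Drinfeld center of Harish-Chandra bimodules, *Invent. Math.* 188 (2012).
3. R. Bott, The space of loops on a Lie group, *Michigan Math. J.* 5 (1958).
4. T. Bröcker, T. tom Dieck, *Representations of Compact Lie Groups*, Springer, 1985.
5. Z. Deng, P.-A. Absil, K. A. Gallivan, W. Huang, The exponential of skew-symmetric matrices: a nearby inverse and efficient computation of derivatives, arXiv:2506.18302.
6. V. Deodhar, On the root system of a Coxeter group, *Comm. Algebra* 10 (1982).
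7. G. Huang, P. Q. B. Tran, Elementary factorization for continuous orthogonal matrices, arXiv:2611.27838.
8. B. Ivarsson, F. Kutzschebauch, Holomorphic factorization of mappings into $\mathrm{SL}_n(\mathbb C)$, *Ann. of Math.* 175 (2012).
9. D. Juteau, Decomposition numbers for perverse sheaves, *Ann. Inst. Fourier* 59 (2009).
10. D. Juteau, C. Mautner, G. Williamson, Parity sheaves, *J. Amer. Math. Soc.* 27 (2014).
11. D. Kazhdan, G. Lusztig, Representations of Coxeter groups and Hecke algebras, *Invent. Math.* 53 (1979); Schubert varieties and Poincaré duality, *Proc. Sympos. Pure Math.* 36 (1980).
12. G. Lusztig, Some examples of square integrable representations of semisimple $p$-adic groups, *Trans. Amer. Math. Soc.* 277 (1983).
13. J. Mather, Stability of $C^\infty$ mappings II, *Ann. of Math.* 89 (1969).
14. J. Milnor, *Morse Theory*, Princeton University Press, 1963.
15. N. C. Phillips, How many exponentials?, *Amer. J. Math.* 116 (1994).
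16. M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
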